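# A Short Proof of Lifted Elimination for Relational Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Gaussian models describe many continuous variables with a few parameters. Choi, Amir and Hill showed that $n$ variables can be eliminated exactly from a product of Relational Normals over $N$ atoms in $O(nN^2)$ time. This paper proves their theorem with one sum-of-squares identity and one translation of the integration variables. The proof uses no matrix algebra or auxiliary atom, and it evaluates no integral. Because it removes any number of variables of one atom at once, their three elimination algorithms become a single update rule, and the bound improves to $O(\min(n,N)\,N^2)$. The same identity handles potentials with non-zero means. We illustrate the rule on a model of markets and banks.

## 1 Introduction

Sensor networks and financial systems contain large groups of real-valued quantities which play identical roles. A typical inference task asks for the density of a few of these quantities, so all the others must be integrated out.

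This is expensive when the groups are ignored. Integrating out one Gaussian variable couples all of its neighbors, and ground elimination over a set $U$ of variables can take on the order of $|U|^3$ operations. Lifted inference (Poole, 2003; de Salvo Braz et al., 2005) avoids such costs by computing with whole groups, called relational atoms.

(Choi et al., 2010) brought exact lifted inference to continuous domains. Their main result, Theorem 5, is that $n$ variables can be eliminated from any product of Relational Normals over $N$ atoms in $O(nN^2)$ time, with a result of the same form. Their proof merges the neighboring atoms into a rescaled artificial atom and expands the exponent in three aggregate statistics. It then integrates, reassembles the pairwise potentials, and unpacks the artificial atom. Two special cases have their own constant time algorithms.

Here, we replace all of these steps by one observation. The variables of an atom are all attracted to the same weighted mean of their outside neighbors. When they are measured from that mean, their integral is a constant, and what remains is already pairwise. The algebra is classical: it is Lagrange's identity, and for a single variable it gives the star-mesh transform of circuit theory. Our contribution is the resulting proof of the lifted elimination theorem.

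Section 2 defines the models, and Section 3 gives the update rule. Section 4 proves the theorem. Section 5 adds non-zero means, and Section 6 works out an example. Section 7 compares the proof with earlier work, and Section 8 concludes. Two side results, which the theorem does not use, are proved in Section 9.

## 2 Relational Gaussian Models

Let $U$ be a finite set of real variables, partitioned into *relational atoms* $X_1,\dots,X_N$ of sizes $m_1,\dots,m_N$. Up to a constant factor, a *Relational Normal* (RN) is a potential

$$\phi_{RN}(X_i,X_j)=\prod_{x\in X_i,\ y\in X_j}\exp\left(-\frac{(x-y)^2}{2\sigma^2}\right).$$

For $i=j$, we take the product over unordered pairs of distinct variables. Using ordered pairs would only double the coefficient. Each RN may have its own variance.

Multiplying RNs on the same atoms adds their coefficients $1/(2\sigma^2)$. Thus, any product of RNs is described by a symmetric $N\times N$ table of *weights* $w_{ij}\ge 0$, where zero stands for an absent potential. Writing $w_{xy}=w_{ij}$ for $x\in X_i$ and $y\in X_j$, the product is

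$$F_w(U)=\exp\Big(-\sum_{\{x,y\}\subseteq U}w_{xy}(x-y)^2\Big). \tag{1}$$

A sum over $\{x,y\}$ always runs over unordered pairs of distinct variables.

An observation or a constant argument is a member of $U$ which is never integrated. Our equations hold for all values of such members, so their values can be substituted at the end.

To *eliminate* a set $E\subseteq U$ is to compute a table $w'$ over the atoms $X_i\setminus E$ such that $\int F_w(U)\,dE$ is a positive constant times $F_{w'}(U\setminus E)$. The input consists of $w$, the sizes $m_i$, and the counts $|E\cap X_i|$. As in (Choi et al., 2010), time is the number of arithmetic operations.

## 3 Algorithm Overview

We call a nonempty subset of one atom a *block*. The following procedure removes a block.

---

PROCEDURE **ELIMINATE-BLOCK**($w,m,a,k$)

$w$: weights, $m$: atom sizes, $k$: the number of variables to remove from $X_a$.

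1. $m_a\leftarrow m_a-k$
2. $D\leftarrow\sum_{i}m_i\,w_{ai}$
3. If $D=0$, report that the integral diverges.
4. Otherwise, return $m$ and the table

$$w'_{ij}=w_{ij}+\frac{k\,w_{ai}\,w_{aj}}{D}\qquad(1\le i,j\le N). \tag{2}$$

---

The indices $i$ and $j$ may equal each other or $a$. The number $D$ is the total weight between one variable of the block and the variables outside the block. A call takes $O(N^2)$ time for every $k$.

## 4 Inference with Gaussian Potentials

### 4.1 Marginals in Pairwise Form

We first record when a product of RNs can be normalized.

**Definition 1 (*Anchored Set*)** A set $E\subseteq U$ is anchored when each of its variables is joined to $U\setminus E$ by a path of pairs with positive weights. ∎

**Lemma 1** *If $E$ is anchored, then $0<\int F_w(U)\,dE<\infty$. In particular, a connected product of RNs with a constant argument normalizes to a probability density.*

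See Section 9 for the proof. The next lemma contains all the work of the main theorem.

**Lemma 2** *Let $B\subseteq X_a$ be a block of $k$ variables, and let $V=U\setminus B$. Let $D$ and $w'$ be as in ELIMINATE-BLOCK. If $D>0$, then*

$$\int F_w(U)\,dB=C\cdot F_{w'}(V)$$

*for a constant $0<C<\infty$. If $D=0$, the integral is infinite for all values of $V$.*

**Proof** Each $y\in V$ has the same weight $c_y$ to every variable of $B$, and $D=\sum_{y\in V}c_y$. If $D=0$, the positive integrand is unchanged when all variables of $B$ are shifted by a common amount, so the integral is infinite.

Let $D>0$, and put $\mu=\frac1D\sum_{y\in V}c_y\,y$. For any real numbers $t_y$, expanding the square gives Lagrange's identity

$$\frac12\sum_{y\in V}\sum_{z\in V}c_yc_z(t_y-t_z)^2=D\sum_{y\in V}c_yt_y^2-\Big(\sum_{y\in V}c_yt_y\Big)^2 .$$

Taking $t_y=x-y$ and dividing by $D$, we obtain

$$\sum_{y\in V}c_y(x-y)^2=D(x-\mu)^2+\sum_{\{y,z\}\subseteq V}\frac{c_yc_z}{D}(y-z)^2. \tag{3}$$

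Sum Equation 3 over the $k$ variables $x\in B$, and add the terms for the pairs inside $B$ and inside $V$. This yields

$$-\log F_w(U)=\underbrace{D\sum_{x\in B}(x-\mu)^2+w_{aa}\sum_{\{x,x'\}\subseteq B}(x-x')^2}_{Q}\;+\sum_{\{y,z\}\subseteq V}\Big(w_{yz}+\frac{k\,c_yc_z}{D}\Big)(y-z)^2. \tag{4}$$

The last sum is $-\log F_{w'}(V)$. Substituting $x+\mu$ for every $x\in B$ leaves the differences $x-x'$ unchanged and removes $\mu$ from $Q$. Hence $C=\int e^{-Q}\,dB$ does not depend on the values of $V$. It is positive, and it is finite because $Q\ge D\sum_{x\in B}(x-\mu)^2$. ∎

### 4.2 Constant Time Eliminations

Theorems 2 and 3 of (Choi et al., 2010) are two instances of Equation 2.

**Corollary 3** *Eliminating all of $X$ from $\phi_{RN}(X,Y)$ takes constant time. So does eliminating $n<|X|$ variables from $\phi_{RN}(X,X)$.*

**Proof** Apply Lemma 2 once, with $w=1/(2\sigma^2)$. In the first case, $k=|X|$ and $D=|Y|\,w$, so the weight within $Y$ becomes $w|X|/|Y|$. In the second case, let $m=|X|$. Then $k=n$ and $D=(m-n)w$, so the weight becomes $wm/(m-n)$. ∎

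### 4.3 Elimination in Multiple Atoms

**Algorithm 'Pairwise Linear'** This algorithm of (Choi et al., 2010) integrates out one variable at a time, and updates the parameter of every pair of atoms. With its coefficients written out, it is one call of ELIMINATE-BLOCK with $k=1$ for each variable of $E$.

**Algorithm 'Pairwise Block'** This algorithm makes one call with $k=|E\cap X_a|$ for each atom $X_a$ which meets $E$.

**Theorem 4** *Consider any product of RNs over $N$ atoms, and any set $E$ of $n$ variables. If the integral over $E$ is finite, 'Pairwise Linear' eliminates $E$ in $O(nN^2)$ time, and 'Pairwise Block' eliminates $E$ in $O(\min(n,N)\,N^2)$ time. Otherwise, they report divergence within the same bounds.*

**Proof** The integrand is positive, so by Tonelli's theorem we may integrate block by block. By Lemma 2, each call either returns the table of the next marginal or finds that this marginal is infinite everywhere. In the latter case, the integral over $E$ is infinite too. Each call takes $O(N^2)$ time. The first algorithm makes at most $n$ calls, and the second makes at most $\min(n,N)$. ∎

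The first bound is Theorem 5 of (Choi et al., 2010). The second is $O(N^3)$ for any number of ground variables.

## 5 Exact Lifted Inference with Non-zero Means

A *RN with a non-zero mean* (RNM) has $(x-y-d)^2$ in place of $(x-y)^2$, for a constant $d$. Equation 3 with two points merges two such terms:

$$p(t-d)^2+q(t-e)^2=(p+q)\Big(t-\frac{pd+qe}{p+q}\Big)^2+\frac{pq}{p+q}(d-e)^2\qquad(p+q>0). \tag{5}$$

Thus, RNMs are closed under products, up to constant factors. A RNM within one atom ranges over both orders of each pair, so its means $d$ and $-d$ merge to zero. Any product of RNMs is therefore proportional to

$$F_{w,d}(U)=\exp\Big(-\sum_{\{x,y\}\subseteq U}w_{xy}(x-y-d_{xy})^2\Big),$$

where $d$ is a second $N\times N$ table with $d_{ji}=-d_{ij}$.

**Lemma 5** *Lemma 2 and Theorem 4 hold for products of RNMs. The weights follow Equation 2, and the means follow*

$$w'_{ij}\,d'_{ij}=w_{ij}\,d_{ij}+\frac{k\,w_{ai}\,w_{aj}}{D}\,(d_{aj}-d_{ai}), \tag{6}$$

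*with $d'_{ij}=0$ when $w'_{ij}=0$. The constant factor of each step has a closed form.*

Section 9 contains the proof. Together with Equation 5, this gives the three properties in Lemma 6 of (Choi et al., 2010): analytic integration, closure under products, and closure under marginalization.

Means also let all constant arguments share one additional atom $\{x_0\}$, whose value is fixed at zero. A RN between $X_i$ and a constant $v$ is a RNM between $X_i$ and $\{x_0\}$ with mean $v$. By Equation 6, if all means among the other atoms are zero, they stay zero. Hence Theorem 4 also holds when $N$ does not count the constants.

## 6 An Example

We apply the rule to an instance of the recession model of (Choi et al., 2010). A recession index $Z$ has weight $\alpha$ to each of $p\ge2$ market indices $M(s)$. Each gain $G(s,b)$ has weight $\beta$ to $M(s)$ and weight $\gamma$ to the revenue $R(b)$ of one of $q\ge2$ banks. All three weights are positive. We observe $M(1)$ and $R(1)$, and query $Z$.

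Each gain has two neighbors. By Equation 3, integrating it out leaves the weight $\lambda=\beta\gamma/(\beta+\gamma)$ between them. This calculation is the same for every $(s,b)$, which is the *Inversion Elimination* step of that paper. A product of RNs over the atoms $\{Z\}$, $M$ and $R$ remains, and two calls finish the inference.

1. Removing the $q-1$ unobserved revenues has $D=p\lambda$. It creates the weight $\eta=(q-1)\lambda/p$ within $M$.
2. Removing the $p-1$ unobserved markets has $D=\alpha+\lambda+\eta$. It leaves

$$w_{ZM}=\alpha+\frac{(p-1)\alpha\eta}{\alpha+\lambda+\eta},\qquad w_{ZR}=\frac{(p-1)\alpha\lambda}{\alpha+\lambda+\eta}.$$

By Equation 5, the posterior of $Z$ is Gaussian with

$$\text{mean}\ \ \frac{w_{ZM}M(1)+w_{ZR}R(1)}{w_{ZM}+w_{ZR}}\qquad\text{and variance}\ \ \frac{1}{2(w_{ZM}+w_{ZR})}.$$

The number of operations depends on neither $p$ nor $q$.

## 7 Related Work

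(Choi et al., 2010) introduces the models and the $O(nN^2)$ bound, along with the normalization criterion, the two constant time cases and the closure of RNMs. Its central calculation (Equation 6 there) assumes equal variances. Its footnote 5 passes to general variances by replacing each neighbor $x$ with $x/\sigma_i$. Read literally, this produces $(x'-x/\sigma_i)^2$ rather than a multiple of $(x'-x)^2$, so the reader has to supply a weighted calculation. Our Equation 3 is weighted from the start, and its remainder is already pairwise. Thus, the artificial atom, the aggregate statistics and their three conversion identities are not needed.

(Choi et al., 2011) develops linear time lifted Kalman filtering. (Hartwig & Möller, 2020; Hartwig et al., 2021) construct lifted joint distributions for Gaussian Bayesian networks, and answer queries with algebraic operations on that representation. These works address dynamic or directed models.

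The identity behind Equation 3 goes back to (Lagrange, 1783). With weights read as conductances, Equation 2 for $k=1$ is the star-mesh transform (Rosen, 1924), a single step of Kron reduction. For general $k$, it agrees with the familiar device of shorting symmetric nodes before applying that transform. We claim none of these tools as new, but we do not know of an earlier proof of the lifted elimination theorem along these lines.

(Dörfler & Bullo, 2013) proves that graph Laplacians are closed under Kron reduction, using Schur complements and M-matrices. (Archakov & Hansen, 2020) reduces the inversion of block-structured matrices to that of one small matrix, by an orthogonal change of basis. Such matrix results offer another route to a cost independent of atom sizes, so that phenomenon is also not new. (Liu et al., 2025) treats electrical networks with a similar group structure, through equivalent networks with auxiliary nodes and negative resistances. The translation in Lemma 2 needs none of this machinery, and the nonnegativity of the new weights is visible in Equation 2.

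## 8 Conclusion and Future Work

Exact lifted elimination for products of RNs follows from Lagrange's identity and a translation. One update rule covers arbitrary variances, potentials within atoms, observations and partial elimination of atoms. It also detects divergent integrals.

The proof never evaluates the potential inside the block. That potential could be any positive, bounded, measurable function of the differences within $B$, and only $C$ would change. The potentials between $B$ and $V$, however, must be Gaussian for Equation 3 to apply. Whether other potentials between atoms admit such a rule is a question we leave open.

## References

Archakov, I., & Hansen, P. R. (2020). A canonical representation of block matrices with applications to covariance and correlation matrices. arXiv:2012.02698.

Choi, J., Amir, E., & Hill, D. J. (2010). Lifted inference for relational continuous models. *UAI 2010*. arXiv:1203.3473.

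Choi, J., Guzman-Rivera, A., & Amir, E. (2011). Lifted relational Kalman filtering. *IJCAI 2011*.

de Salvo Braz, R., Amir, E., & Roth, D. (2005). Lifted first-order probabilistic inference. *IJCAI 2005* (pp. 1319–1325).

Dörfler, F., & Bullo, F. (2013). Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, *60*, 150–163. arXiv:1102.2950.

Hartwig, M., Braun, T., & Möller, R. (2021). Handling overlaps when lifting Gaussian Bayesian networks. *IJCAI 2021*.

Hartwig, M., & Möller, R. (2020). Lifted query answering in Gaussian Bayesian networks. *PGM 2020*, PMLR 138 (pp. 233–244).

Lagrange, J.-L. (1783). Sur une nouvelle propriété du centre de gravité. *Nouveaux Mémoires de l'Académie Royale des Sciences et Belles-Lettres de Berlin*.

Liu, H., Li, L., You, L., Hua, H., & Chen, L. (2025). Enumeration of spanning trees and resistance distances of generalized blow-up graphs. arXiv:2504.15314.

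Poole, D. (2003). First-order probabilistic inference. *IJCAI 2003* (pp. 985–991).

Rosen, A. (1924). A new network theorem. *Journal of the Institution of Electrical Engineers*, *62*, 916–918.

## 9 Appendix

**Proof of Lemma 1** The integral is positive because its integrand is. For each $x\in E$, let $f(x)$ be the next vertex on a shortest path of positive-weight pairs from $x$ to $U\setminus E$. The pairs $\{x,f(x)\}$ are distinct, and every pair contributes a factor of at most 1 to Equation 1. Thus,

$$F_w(U)\le\prod_{x\in E}\exp\big(-w_{x f(x)}\,(x-f(x))^2\big).$$

Integrate the right side in order of decreasing distance from $U\setminus E$. When $x$ is reached, it occurs only in its own factor, whose integral is $\sqrt{\pi/w_{xf(x)}}$. The product of these numbers is finite. The last claim is the case in which $U\setminus E$ consists of the constants. ∎

**Proof of Lemma 5** The case $D=0$ is as in Lemma 2, so let $D>0$. For $y\in V\cap X_i$, put $\tilde y=y+d_{ai}$. The term between $x\in B$ and $y$ is then $c_y(x-\tilde y)^2$. Apply Equation 3 with $\tilde y$ in place of $y$, and with $\mu=\frac1D\sum_{y\in V}c_y\tilde y$. Since $d_{aa}=0$, the part of the exponent which involves $B$ is again the expression $Q$ of Equation 4, and it contributes the same constant $C$.

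A remaining pair $y\in X_i$, $z\in X_j$ now carries the terms

$$w_{ij}(y-z-d_{ij})^2+\frac{k\,w_{ai}w_{aj}}{D}\big(y-z-(d_{aj}-d_{ai})\big)^2 .$$

If $w'_{ij}=0$, both terms vanish. Otherwise, Equation 5 turns them into $w'_{ij}(y-z-d'_{ij})^2$ plus an explicit constant, with $d'_{ij}$ given by Equation 6. The table $d'$ is again antisymmetric. The update takes $O(N^2)$ time, so the proof of Theorem 4 applies unchanged.

It remains to give $C$ in closed form. In the translated variables $u_1,\dots,u_k$,

$$Q=(D+k\,w_{aa})\sum_{l}u_l^2-w_{aa}\Big(\sum_l u_l\Big)^2 .$$

This form has eigenvalue $D$ along $(1,\dots,1)$, and eigenvalue $D+k\,w_{aa}$ on the orthogonal complement. Hence

$$C=\pi^{k/2}\,D^{-1/2}\,(D+k\,w_{aa})^{-(k-1)/2}.$$

∎
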